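# The Price of an Unknown Token Distribution in Attention-Style Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case risk of learning the pairwise interaction of an attention-style model from $M$ sequences of $N$ conditionally i.i.d. tokens. The answer changes polynomially according to whether the token distribution is known. Fix the embedding dimension and a Hölder smoothness $\beta>1/2$. For a known distribution, the minimax risk is of order $\min\{1,\,M^{-\frac{2\beta}{2\beta+1}}+N^{\frac1{2\beta+1}}/M\}$. For an unknown distribution, it is of order $\min\{1,\,M^{-\frac{2\beta}{2\beta+1}}+N^{\frac1{2\beta}}/M\}$, up to a power of $\log N$. Thus the factor $N$ in existing upper bounds can be greatly reduced but not removed. Moreover, when $N=M^\kappa$ with $2\beta<\kappa<2\beta+1$, every token distribution admits an estimator with the same polynomial rate, but no single estimator is uniformly consistent.

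## 1 Introduction

An attention layer reveals its pairwise token interactions only through their averages. Zucker, Wang, Lu and Seroussi (2025) studied the resulting inverse problem for interactions $g_\star(x,y)=\phi_\star(x^\top A_\star y)$, allowing the tokens of a sequence to be dependent. They proved a lower bound of order $(MN)^{-2\beta/(2\beta+1)}$ and, up to logarithms, an upper bound of order $N M^{-2\beta/(2\beta+1)}$. These bounds settle the exponent of $M$ for a fixed number $N$ of tokens.

Two questions remain. Can the factor $N$ be removed? And does it matter that the lower bound fixes the token distribution, while the estimator does not know it? With independent noise, one might expect neither $N$ nor this knowledge to matter. By coercivity, one sequence separates any two candidate interactions, in Kullback–Leibler divergence, at least as well as one direct noisy evaluation does.

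We show that both matter, and we find the exponents.

- **Unknown distribution.** The risk contains the term $N^{1/(2\beta)}/M$, up to logarithms (Theorems 3.1 and 4.5). The rate $M^{-2\beta/(2\beta+1)}$ survives only up to $N\approx M^{2\beta/(2\beta+1)}$. This lower bound is our main result. It holds even when $A_\star$ is known and has rank two.
- **Known distribution.** The corresponding term is $N^{1/(2\beta+1)}/M$, with matching bounds up to constants in fixed dimension (Theorems 3.2 and 4.6). Adaptation to the token distribution is therefore impossible.
- **Dimension and rank.** Our upper bound for an unknown distribution has no logarithm in its nonparametric term. Its parametric term is $rd\log M/M$, and we show that this logarithm is necessary.

### 1.1 Related works

**Attention models and particle systems.** The multi-head analysis of Zucker, Lu and Seroussi (2026) leaves the same gap in $N$: its lower bounds depend on $MN$, and its upper bounds carry a factor $N-1$. Wang, Seroussi and Lu (2023) obtain the optimal rate for radial kernels with $N$ fixed, and ask what happens as $N$ grows.

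**Unknown designs.** Verzelen and Gassiat (2018) show that explained variance in high-dimensional regression is much harder to estimate when the design covariance is unknown; see also Kong and Valiant (2018). We borrow their idea of coupling the design to the regression vector and matching moments. Related issues arise for functionals under rough designs (Robins et al., 2008; Aronow and Lopatto, 2026). Moment matching through Chebyshev polynomials is also well established (Wu and Yang, 2019). Dense Gaussian designs would lose a polynomial factor here, because token frequencies must sum to one. We instead construct a sparse design whose posterior is exactly Gaussian.

**The value of unlabeled data.** Göpfert et al. (2019) study gains in rate from knowing the input distribution, under assumptions that link it to the target. Our model has no such link: every token distribution may be paired with every interaction.

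**Estimation by testing.** Our estimators follow the testing approach of Le Cam and Birgé (Birgé, 2006). We use tests between convex sets (Goldenshluger et al., 2015), median-of-means tournaments (Lugosi and Mendelson, 2020) and a small-ball argument (Mendelson, 2015).

**Notation.** We write $a=1/(2\beta+1)$ and $D=rd$. Constants $c,C,\dots$ depend only on the parameters $\beta,L,B_\phi,\bar a,\sigma$ defined below. They never depend on $M,N,r,d$ or the token distribution. The Euclidean norm is $\|\cdot\|$. Total variation distance is TV, and Kullback–Leibler divergence is KL.

## 2 Problem formulation

**Model setup and learning task.** Let $M,N\ge2$ and $2\le r\le d$. We observe $M$ independent copies $(X^m,Y^m)$ of $(X,Y)$, where $X=(X_1,\dots,X_N)$ has entries in $\mathcal C_d=[0,1]^d/\sqrt d$ and
$$
Y=R_{g_\star}[X]+\eta,\qquad R_g[X]_i=\frac1{N-1}\sum_{j\ne i}g(X_i,X_j).
$$
The loss is $\|\hat g-g_\star\|_{L^2_\rho}^2$, where the exploration measure $\rho$ is the law of $(X_1,X_2)$.

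### 2.1 Assumptions on the data distribution

**Assumption 2.1.** There is a random probability measure $Z$ on $\mathcal C_d$ such that, given $Z$, the tokens are i.i.d. with law $Z$. The pair $(X_1,X_2)$ has a continuous density. We write $\mathcal P$ for the set of such laws of $X$.

**Assumption 2.2.** The noise $\eta\sim\mathcal N(0,\sigma^2I_N)$ is independent of $(Z,X)$, and $\sigma>0$.

These conditions imply the distributional assumptions of Zucker et al. (2025), so our lower bounds apply to their model. Their upper bound also permits noise that is dependent across tokens, which ours do not.

### 2.2 Function classes and minimax risks

Fix $\beta>1/2$ and $L,B_\phi,\bar a>0$. Let $\Phi$ consist of the functions $\phi$ on $[-\bar a,\bar a]$ with $\|\phi\|_\infty\le B_\phi$ and $|\phi^{(l)}(x)-\phi^{(l)}(y)|\le L|x-y|^{\beta-l}$, where $l=\lfloor\beta\rfloor$. The target class is
$$
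\mathcal G=\{(x,y)\mapsto\phi(x^\top Ay):\ \phi\in\Phi,\ 2\le\operatorname{rank}A\le r,\ \|A\|_{\rm op}\le\bar a\}.
$$

**Definition 2.3.** The minimax risks for an unknown and a known token distribution are
$$
\mathcal R_{\rm unk}=\inf_{\hat g}\sup_{P\in\mathcal P}\sup_{g_\star\in\mathcal G}\mathbb E\|\hat g-g_\star\|^2_{L^2_\rho},\qquad
\mathcal R_{\rm kn}=\sup_{P\in\mathcal P}\inf_{\hat g}\sup_{g_\star\in\mathcal G}\mathbb E\|\hat g-g_\star\|^2_{L^2_\rho}.
$$
Clearly $\mathcal R_{\rm kn}\le\mathcal R_{\rm unk}\le B_\phi^2$.

## 3 Upper bounds

The proofs for this section are in Appendix A.

**Theorem 3.1 (Unknown distribution).**
$$
\mathcal R_{\rm unk}\le C\,\frac{M^{a}+D\log M+N^{1/(2\beta)}}{M}.
$$

**Theorem 3.2 (Known distribution).**
$$
\mathcal R_{\rm kn}\le C\,\frac{(M+DN)^{a}+D\log^2M}{M}.
$$

Here $M^a/M=M^{-2\beta/(2\beta+1)}$. The proofs address three difficulties.

1. *Approximation error.* A uniform error $\delta$ in $g$ can move $R_g[X]$ by $\sqrt N\delta$. Theorem 3.1 avoids this factor by testing whole convex subsets of $\mathcal G$ against each other.
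2. *Coercivity on the sample.* The inequality $\mathbb E\|R_h[X]\|^2\ge\|h\|^2_{L^2_\rho}$ must be transferred to the sample, uniformly in $h$. Lemma 3.3 does this with an additive error.
3. *Using the distribution.* When $P$ is known, we can redraw half of the tokens. This turns the error of a preliminary estimator into symmetric noise, which averages out across sequences.

**Lemma 3.3 (Empirical coercivity).** For every $P\in\mathcal P$ there is a random variable $\zeta\ge0$, with $\mathbb E\zeta\le C(N^{1/(2\beta)}+D\log N)/M$, such that all $h\in\mathcal G-\mathcal G$ satisfy
$$
\|h\|^2_{L^2_\rho}\le\frac CM\sum_{m=1}^M\|R_h[X^m]\|^2+\zeta .
$$

## 4 Lower bounds

We hide one sign $\theta$, which changes $g_\star$ by a constant but changes each output by only about $N^{-1/2}$. A Hölder function has about $N^{1/(2\beta)}$ free values of that size. A latent topic selects which of these values enter each sequence. If the token distribution is fixed, they act as extra noise. If it is unknown, they can also cancel the covariance that identifies $\theta$. The proofs for this section are in Appendix B.

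We use finitely many token *types*. A token of type $t$ is drawn from a fixed continuous density $\nu_t$, and these densities have disjoint supports. Our interactions are constant on each product of two supports, so we write $g(t,t')$ for that value.

**Lemma 4.1.** There is a constant $\gamma\in(0,\sigma]$ such that, for every $K\ge1$, there are types $\mathsf q,\mathsf o,+,-,1,\dots,K$ with the following property. For all $\theta\in\{-1,0,1\}$ and $\psi\in\mathbb R^K$ with $\|\psi\|_\infty\le\gamma K^{-\beta}$, some $g_{\theta,\psi}\in\mathcal G$ satisfies
$$
g_{\theta,\psi}(\mathsf q,\pm)=\pm\theta\gamma,\qquad g_{\theta,\psi}(\mathsf q,j)=\psi_j\quad(1\le j\le K),
$$
and vanishes on all other pairs of types. All these functions use the same rank-two matrix.

We call type $\mathsf q$ the *query* and types $1,\dots,K$ the *keys*.

**Lemma 4.2 (Reduction to testing).** For each $\theta=\pm1$, take a prior on pairs $(P,g_{\theta,\psi})$. Suppose that every $P\in\mathcal P$ involved gives $(X_1,X_2)$ the types $(\mathsf q,+)$ with probability at least $1/32$. If the two resulting laws of $n$ observations are within $1/2$ in TV, then $\mathcal R_{\rm unk}\ge c\min\{1,n/M\}$. If only one law $P$ is involved, the same bound holds for $\mathcal R_{\rm kn}$.

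**Topics.** Given integers $n,s\ge1$, let $K=32ns$ and divide the keys into $s$ blocks of size $32n$. A *topic* chooses one key from each block. We identify it with the unit vector $b\in\mathbb R^K$ that equals $s^{-1/2}$ on the chosen keys. For $\mu\in\mathbb R$, let $Z_{b,\mu}$ be the token law that assigns probability

- $1/2$ to the query,
- $1/(4s)$ to each key of $b$,
- $\frac18\big(1\pm\tanh(2\mu/\sqrt N)\big)$ to the type $\pm$.

In one sequence, let $n_j$ count the tokens of type $j$, and put $S=n_+-n_-$. Under $g_{\theta,\psi}$, every query has mean output
$$
R=\frac{\theta\gamma S+\sum_{j=1}^K n_j\psi_j}{N-1}.\tag{4.1}
$$
All other outputs are pure noise.

For the next two lemmas, let $N$ be large and set
$$
J=\lceil\log N\rceil,\qquad s=J^3,\qquad n=\Big\lfloor\frac1{32J^3}\Big(\frac N{256J^6}\Big)^{1/(2\beta)}\Big\rfloor.\tag{4.2}
$$
A *configuration* $(\pi,u,v)$ consists of a distribution $\pi$ on topics and vectors $u,v\in\mathbb R^K$ with $\|u\|_\infty,\|v\|_\infty\le4J^{3/2}$. Its *Gaussian experiment* consists of $n$ independent copies of $(b,G,y)$, where
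$$
b\sim\pi,\qquad G=\theta\langle b,u+v\rangle+\zeta,\qquad y=\theta G-2\langle b,u\rangle+\xi,\tag{4.3}
$$
and $\zeta,\xi$ are independent standard normal variables.

**Lemma 4.3 (Hiding the sign).** There is a prior on configurations under which the laws of the Gaussian experiment for $\theta=1$ and $\theta=-1$ are within $o(1)$ in TV as $N\to\infty$.

A configuration and a sign also define an attention model:
$$
b\sim\pi,\qquad X_i\mid b\ \overset{\rm iid}\sim\ Z_{b,\,\theta\langle b,u+v\rangle},\qquad g_\star=g_{\theta,\psi},\qquad\psi=-4\gamma\sqrt{s/N}\,u.\tag{4.4}
$$
This interaction is admissible, because $\|\psi\|_\infty\le16\gamma J^3/\sqrt N\le\gamma K^{-\beta}$ by (4.2).

**Lemma 4.4 (Transfer).** There is a Markov kernel, independent of $\theta$ and of the configuration, that maps the Gaussian experiment to within $o(1)$ in TV of $n$ observations from (4.4). The error is uniform over $\theta$ and configurations.

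**Theorem 4.5 (Unknown distribution).**
$$
\mathcal R_{\rm unk}\ge c\min\Big\{1,\ \frac{N^{1/(2\beta)}}{M(\log N)^{3+3/\beta}}\Big\}.
$$

**Theorem 4.6 (Known distribution).** We have $\mathcal R_{\rm kn}\ge c\min\{1,(M+N)^a/M\}$. If $D\le M^a$, then also $\mathcal R_{\rm kn}\ge cD\log M/M$.

The four theorems give the following.

**Corollary 4.7.**

(i) If $D\le M^a$, then $\mathcal R_{\rm unk}$ is of order $\min\{1,(M^a+D\log M+N^{1/(2\beta)})/M\}$, up to a factor $(\log N)^{3+3/\beta}$ in the last term.

(ii) For fixed $r,d$, the risk $\mathcal R_{\rm kn}$ is of order $\min\{1,(M+N)^a/M\}$.

(iii) For fixed $r,d$ and $N=\lceil M^\kappa\rceil$ with $2\beta<\kappa<2\beta+1$,
$$
\mathcal R_{\rm kn}\asymp M^{-(1-\kappa/(2\beta+1))}\to0,\qquad\text{whereas}\qquad\liminf_{M\to\infty}\mathcal R_{\rm unk}>0 .
$$

**Remark 4.8.** Part (i) covers the whole range $rd\le(M/\log M)^a$ of Zucker et al. (2025), who ask whether their logarithmic factor can be improved. For bounded $N$, it can be removed when $rd\le M^a/\log M$. At the end of their range, the risk is of order $(\log M/M)^{2\beta/(2\beta+1)}$, so that much of the factor is necessary.

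## 5 Conclusions

For dependent tokens, coercivity does not make the rate uniform in the context length. In fixed dimension, and up to logarithms in the first row, the thresholds are as follows.

| Token distribution | Rate $M^{-2\beta/(2\beta+1)}$ holds for | Uniform consistency holds for |
|---|---|---|
| Unknown | $N\lesssim M^{2\beta/(2\beta+1)}$ | $N\ll M^{2\beta}$ |
| Known | $N\lesssim M$ | $N\ll M^{2\beta+1}$ |

These are worst-case statements. The hard distributions depend on $(M,N)$ and have concentrated densities, so they do not contradict results for fixed $N$. Our estimators are not computationally efficient. We leave open the exact power of $\log N$, the range $\beta\le1/2$, and the sharp dependence of $\mathcal R_{\rm kn}$ on $r$ and $d$.

## A Appendix: upper bound proofs

### A.1 Nets and moments

Let $0<\delta\le1$. The class $\Phi$ has a uniform $\delta$-net of log-cardinality at most $C\delta^{-1/\beta}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Its members satisfy $|\phi(x)-\phi(y)|\le C|x-y|^{\min(\beta,1)}$.

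Every admissible matrix factors as $A_1A_2^\top$ with $A_i\in\mathbb R^{d\times r}$ and $\|A_i\|_{\rm op}\le\sqrt{\bar a}$. By the volume bound, the matrices have an operator-norm $\delta$-net of log-cardinality at most $CD\log(2/\delta)$. Hence $\mathcal G$ has a uniform $\delta$-net $\mathcal N_\delta\subset\mathcal G$ with
$$
\log(e|\mathcal N_\delta|)\le CH(\delta),\qquad H(\delta):=\delta^{-1/\beta}+D\log(2/\delta).
$$
Throughout this appendix $\epsilon=M^{-\beta a}$, so that $\epsilon^2=M^a/M$ and $\epsilon^{-1/\beta}=M^a$.

Define a seminorm by
$$
|h|_Z^2=\int\operatorname{Var}_{y\sim Z}\big(h(x,y)\big)\,Z(dx).
$$
It satisfies $|h|_Z\le\|h\|_\infty$. Since $\mathbb E[R_h[X]_1\mid Z,X_1]=\int h(X_1,y)Z(dy)$, we have
$$
\|h\|_{L^2_\rho}^2\le\mathbb E R_h[X]_1^2+\mathbb E|h|_Z^2.\tag{A.1}
$$
Let $I=\{1,\dots,\lfloor N/2\rfloor\}$. Obtain $X'$ from $X$ by redrawing the tokens outside $I$ independently from $Z$. Define vectors in $\mathbb R^I$ by
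$$
W_h=\tfrac12(R_h[X]-R_h[X'])_I,\qquad U_h=\tfrac12(R_h[X]+R_h[X'])_I.
$$

**Lemma A.1.** For $h\in\mathcal G-\mathcal G$,
$$
\tfrac18|h|_Z^2\le\mathbb E[\|W_h\|^2\mid Z]\le\tfrac12|h|_Z^2,\qquad
\mathbb E[\|W_h\|^4\mid Z]\le C\big(|h|_Z^4+|h|_Z^2/N\big).\tag{A.2}
$$
Consequently,
$$
\|h\|_{L^2_\rho}^2\le C\,\mathbb E\min\{\|R_h[X]\|^2,1\}.\tag{A.3}
$$

*Proof.* Write $2(N-1)W_h=\sum_{j\notin I}\xi_j$, where $\xi_j=(h(X_i,X_j)-h(X_i,X_j'))_{i\in I}$. Given $(Z,X_I)$, these vectors are i.i.d. and centered. Thus
$$
\mathbb E[\|W_h\|^2\mid Z]=\frac{\lfloor N^2/4\rfloor}{2(N-1)^2}|h|_Z^2,
$$
which proves the first claim.

Under the same conditioning,
$$
\mathbb E\Big\|\sum_j\xi_j\Big\|^4\le3N^2(\mathbb E\|\xi_N\|^2)^2+N\,\mathbb E\|\xi_N\|^4.
$$
Given $Z$, the variable $\mathbb E[\|\xi_N\|^2\mid Z,X_I]$ is a sum of $|I|$ bounded nonnegative i.i.d. terms with mean $2|h|_Z^2$. Its second moment is therefore at most $C(N^2|h|_Z^4+N|h|_Z^2)$. Also $\|\xi_N\|^2\le CN$, so $\mathbb E[\|\xi_N\|^4\mid Z]\le CN^2|h|_Z^2$. This proves (A.2).

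Put $Q=\|W_h\|^2$. Then $\mathbb EQ^2\le C\,\mathbb EQ$, and Cauchy–Schwarz gives
$$
(\mathbb EQ)^2\le\mathbb E\frac Q{1+Q}\cdot\mathbb E(Q+Q^2).
$$
Hence $\mathbb E|h|_Z^2\le C\,\mathbb E\min\{Q,1\}$. Now (A.3) follows from (A.1), the bound $\|W_h\|\le\max\{\|R_h[X]\|,\|R_h[X']\|\}$, and $|R_h[X]_1|\le2B_\phi$. ∎

### A.2 Unknown distribution

**Proof of Lemma 3.3.** Let $P_M$ be the empirical law of $X^1,\dots,X^M$. For $t\in\{1,\frac12,\frac14,\dots\}$, put $\mathcal H_t=\mathcal N_\delta-\mathcal N_\delta$ with $\delta=t/(2\sqrt N)$, and
$$
\zeta_t=\max_{h'\in\mathcal H_t}\Big[\tfrac12P(\|R_{h'}\|>2t)-P_M(\|R_{h'}\|>2t)\Big]_+ .
$$
For any event $E$, we have $\mathbb Ee^{-MP_M(E)}\le e^{-M(1-1/e)P(E)}\le e^{-MP(E)/2}$. Therefore $\mathbb Ee^{M\zeta_t}\le1+|\mathcal H_t|$, and $\mathbb E\zeta_t\le CH(t/(2\sqrt N))/M$.

Each $h\in\mathcal G-\mathcal G$ has an $h'\in\mathcal H_t$ with $\|R_h-R_{h'}\|\le t$ for every input. Hence
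$$
P(\|R_h\|>3t)\le2P_M(\|R_h\|>t)+2\zeta_t .
$$
Multiply by $t^2$ and sum over $t$. For $x\ge0$,
$$
\min\{x^2,1\}\le36\sum_tt^2\mathbf 1\{x>3t\},\qquad\sum_tt^2\mathbf 1\{x>t\}\le\tfrac43x^2.
$$
Together with (A.3), this proves the inequality with $\zeta=C\sum_tt^2\zeta_t$. The bound on $\mathbb E\zeta$ follows because $\sum_tt^{2-1/\beta}<\infty$. ∎

**Proof of Theorem 3.1.** We may assume $N\le M^{2\beta}$, since the bound is otherwise trivial.

Choose a net of admissible matrices so fine that rounding $A$ to it changes any member of $\mathcal G$ by at most $(MN)^{-1/2}$ uniformly. For $A'$ in this net and $\phi'$ in an $\epsilon$-net of $\Phi$, form the cell
$$
\{\phi(x^\top A'y):\ \phi\in\Phi,\ \|\phi-\phi'\|_\infty\le\epsilon\}.
$$
These cells $\mathcal G_k\subset\mathcal G$ are convex and have uniform diameter at most $2\epsilon$. The logarithm of their number is at most $C(M^a+D\log M)$.

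Condition on the inputs, and write $\mathbf R(g)=(R_g[X^m])_m\in\mathbb R^{MN}$. Let $d_{kl}$ be the distance between $\mathbf R(\mathcal G_k)$ and $\mathbf R(\mathcal G_l)$. If $d_{kl}>0$, fix a separating hyperplane at distance $d_{kl}/2$ from both sets. Say that $l$ *beats* $k$ if $(Y^m)_m$ lies in the closed half-space containing $\mathbf R(\mathcal G_l)$.

Put $\varrho_k=\max\{d_{kl}:l\text{ beats }k\}$, with $\max\emptyset=0$. Let $\hat k$ minimize $\varrho_k$, and let $\hat g$ be a fixed element of $\mathcal G_{\hat k}$. This estimator does not use $P$.

Some cell $\mathcal G_{k_*}$ contains a function within $(MN)^{-1/2}$ of $g_\star$, so $\mathbf R(g_\star)$ is within distance $1$ of $\mathbf R(\mathcal G_{k_*})$. If $l$ beats $k_*$, the noise has a component of at least $d_{k_*l}/2-1$ along the unit normal of their hyperplane. A Gaussian union bound gives
$$
\mathbb E\varrho_{k_*}^2\le C(M^a+D\log M).
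$$

In each pair at positive distance, one index beats the other. Thus $d_{\hat kk_*}\le\max\{\varrho_{\hat k},\varrho_{k_*}\}=\varrho_{k_*}$. There are therefore $f\in\mathcal G_{\hat k}$ and $f'\in\mathcal G_{k_*}$ with $\|\mathbf R(f-f')\|\le\varrho_{k_*}+1$. Applying Lemma 3.3 to $f-f'$ yields
$$
\|\hat g-g_\star\|^2_{L^2_\rho}\le C\big(\epsilon^2+(\varrho_{k_*}^2+1)/M+\zeta\big).
$$
Taking expectations completes the proof. ∎

### A.3 Known distribution

**Lemma A.2 (Tournament).** Let $\mathcal N$ be finite, and let $\Delta:\mathcal N^2\to[0,v]$ be known, symmetric and zero on the diagonal. Let $\chi_{f,f'}=-\chi_{f',f}$ be statistics of one observation. Suppose that, for some $f_*\in\mathcal N$ and $\kappa_0\ge0$, all $f\in\mathcal N$ satisfy
$$
\mathbb E\chi_{f_*,f}\ge\Delta(f_*,f)-\kappa_0,\qquad\mathbb E\chi_{f_*,f}^2\le v\Delta(f_*,f).
$$
From $n$ i.i.d. observations, without knowing $f_*$ or $\kappa_0$, one can select $\hat f$ with
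$$
\mathbb E\Delta(f_*,\hat f)\le2\kappa_0+Cv\log(e|\mathcal N|)/n .
$$

*Proof.* For a pair with $\Delta>0$, form the largest possible number $k$ of disjoint blocks of size $\lceil64v/\Delta\rceil\le65v/\Delta$. Say that $f$ beats $f'$ if at least $k/2$ block sums of $\chi_{f,f'}$ are nonnegative. At least one of the two beats the other. Let $\hat f$ minimize $\varrho(f)=\max\{\Delta(f,f'):f'\text{ beats }f\}$. As above, $\Delta(f_*,\hat f)\le\varrho(f_*)$.

If $\Delta(f_*,f)>2\kappa_0$, Chebyshev's inequality shows that each block sum of $\chi_{f_*,f}$ is nonpositive with probability at most $1/16$. So $f$ beats $f_*$ with probability at most $2^k16^{-k/2}=2^{-k}$. Hence $\mathbb P(\varrho(f_*)>t)\le2|\mathcal N|2^{-nt/(65v)}$ for $t\ge2\kappa_0$. Integrating this tail proves the lemma. ∎

**Proof of Theorem 3.2.** If $N\le\epsilon^{-2}$, Theorem 3.1 suffices. If $N>M^{2\beta+1}$, the claim is trivial. Assume neither holds.

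Since $P$ is known, we can fix a mixture representation, draw $Z$ from its conditional law given $X$, and then draw $X'$. We may therefore treat $(Z,X,X',Y)$ as observed. Averaging the final estimator over this extra randomness does not increase its risk.

For a pair $f,f'$, write $h=f-f'$ and $\bar f=(f+f')/2$. In each application of Lemma A.2, $f_*$ is a net point closest to $g_\star$. Probabilities written with $P$ refer to a fresh sequence, with all estimators held fixed.

**Step 1: One output.** Apply Lemma A.2 on $\mathcal N_\epsilon$ with
$$
\Delta_0(f,f')=\int R_h[x]_1^2\,P(dx),\qquad\chi=4R_h[X]_1\,(Y_1-R_{\bar f}[X]_1).
$$
For $f=f_*$, we have $\mathbb E\chi\ge2\Delta_0-4\epsilon\sqrt{\Delta_0}\ge\Delta_0-4\epsilon^2$ and $\mathbb E\chi^2\le C\Delta_0$. We obtain $\hat g_0$ with
$$
\mathbb E\Delta_0(\hat g_0,g_\star)\le CH(\epsilon)/M.\tag{A.4}
$$

**Step 2: A preliminary estimator.** Fix $v\in[1,N]$ and put $C_1=2+2\sigma$. On the first half of the sample, apply Lemma A.2 on $\mathcal N_{\sqrt{v/N}}$ with
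$$
\Delta=P(\|R_h\|>C_1\sqrt v),\qquad\chi=2\cdot\mathbf 1\{\|R_h\|>C_1\sqrt v\}\operatorname{sign}\langle R_h,Y-R_{\bar f}\rangle .
$$
Let $f=f_*$, so that $\|R_{g_\star-f}\|\le\sqrt v$. On the indicated event and given $X$, the inner product divided by $\|R_h\|$ is Gaussian with variance $\sigma^2$ and mean at least $\sigma$. Its sign has mean at least $1/2$. Thus $\mathbb E\chi\ge\Delta$ and $\mathbb E\chi^2\le4\Delta$. We obtain $\tilde g$ with
$$
\mathbb E\,P\big(\|R_{g_\star-\tilde g}\|>(C_1+1)\sqrt v\big)\le CH(\sqrt{v/N})/M.\tag{A.5}
$$

**Step 3: Symmetrization at one scale.** Fix $\tau\in[\epsilon,1]$, so that $\tau\ge N^{-1/2}$, and condition on $\tilde g$. By (A.2) and the Paley–Zygmund inequality, there is $c_1\in(0,1/3)$ such that
$$
P(\|W_h\|\ge|h|_Z/4\mid Z)\ge3c_1\quad\text{whenever }|h|_Z\ge N^{-1/2}.\tag{A.6}
$$
Put $C_2=16/c_1$ and $T=C_3\sqrt v$, with $C_3\ge1+B_\phi$ large. Let $[x]_T$ denote $x$ clipped to $[-T,T]$. Let $e=W_h/\|W_h\|$, with $e=0$ if $W_h=0$. On the second half of the sample, use the net $\mathcal N_\tau$ and
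$$
\Delta=\tau^2P(|h|_Z>C_2\tau),\qquad
\chi=\tau\,\mathbf 1\{|h|_Z>C_2\tau\}\,\big[\langle e,Y_I-U_{\tilde g}-W_{\bar f}\rangle\big]_T .
$$
Then $\mathbb E\chi^2\le T^2\Delta$. For $f=f_*$, the inner product equals
$$
\tfrac12\|W_h\|+\langle e,W_{g_\star-f_*}\rangle+\xi,\qquad\xi:=\langle e,U_{g_\star-\tilde g}+\eta_I\rangle .
$$
Clipping is 1-Lipschitz. By (A.2), deleting the middle term therefore changes the mean of the clipped variable, given $Z$, by at most $\tau$.

Swapping $X$ and $X'$ preserves the law of $(X,X',\eta)$ given $Z$. It fixes $\|W_h\|$ and reverses the sign of $\xi$. Hence, conditionally on $Z$,
$$
\begin{aligned}
\mathbb E\big[\tfrac12\|W_h\|+\xi\big]_T
&=\tfrac12\mathbb E\Big(\big[\xi+\tfrac12\|W_h\|\big]_T-\big[\xi-\tfrac12\|W_h\|\big]_T\Big)\\
&\ge\tfrac12\mathbb E\big(\min\{\|W_h\|,T\}\,\mathbf 1\{|\xi|\le T/2\}\big)\ \ge\ 0.
\end{aligned}\tag{A.7}
$$

Call $Z$ *good* if $P(\|R_{g_\star-\tilde g}\|>(C_1+1)\sqrt v\mid Z)\le c_1/2$. For good $Z$, we have $\|U_{g_\star-\tilde g}\|\le(C_1+1)\sqrt v$ except with probability $c_1$. For large $C_3$, it follows that $P(|\xi|>T/2\mid Z)\le2c_1$. If also $|h|_Z>C_2\tau$, then (A.6) shows that (A.7) is at least $c_1|h|_Z/8\ge2\tau$.

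On the event $|h|_Z>C_2\tau$, the mean of $\chi$ given $Z$ is thus at least $\tau^2$ for good $Z$, and at least $-\tau^2$ otherwise. So
$$
\mathbb E\chi\ge\Delta-2\tau^2P(Z\text{ is not good}).
$$
Lemma A.2, Markov's inequality and (A.5) give an estimator $\hat g_\tau$ with
$$
\mathbb E\,\tau^2P\big(|\hat g_\tau-g_\star|_Z>(C_2+1)\tau\big)\le\frac CM\Big(vH(\tau)+\tau^2H(\sqrt{v/N})\Big).\tag{A.8}
$$

**Step 4: Combining the scales.** Let $\tau$ range over the powers of two in $[\epsilon,1]$. Put $V=(DN)^a/D$, and use $v=\max\{1,V\tau^2\}\le N$ at scale $\tau$. Since $VD=(N/V)^{1/(2\beta)}=(DN)^a$, the parenthesis in (A.8) is at most
$$
H(\tau)+C(DN)^a\tau^{2-1/\beta}+\tau^2D\log(2N).
$$
The bounds (A.4) and (A.8) therefore sum to at most $C\Psi$, where $\Psi=((M+DN)^a+D\log^2M)/M$.

Let $\hat g$ minimize, over $f\in\mathcal N_\epsilon$,
$$
\mathcal L(f)=\Delta_0(f,\hat g_0)+\sum_\tau\tau^2P\big(|f-\hat g_\tau|_Z>(C_2+2)\tau\big).
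$$
For $f_*\in\mathcal N_\epsilon$ within $\epsilon$ of $g_\star$, we have $\mathbb E\mathcal L(f_*)\le C\Psi$. Put $h=\hat g-f_*$. By (A.1), the bound $|h|_Z\le2B_\phi$ and the triangle inequality,
$$
\begin{aligned}
\|h\|^2_{L^2_\rho}&\le\Delta_0(\hat g,f_*)+C\epsilon^2+C\sum_\tau\tau^2P\big(|h|_Z>2(C_2+2)\tau\big)\\
&\le C\big(\epsilon^2+\mathcal L(\hat g)+\mathcal L(f_*)\big).
\end{aligned}
$$
Since $\mathcal L(\hat g)\le\mathcal L(f_*)$, the theorem follows. ∎

## B Appendix: lower bound proofs

### B.1 Types and the reduction to testing

Let $a_0=\bar a/8$, and let $d'$ be the largest power of two with $d'\le d/2$. Take a Hadamard matrix of order $d'$ whose row $0$ consists of ones, and divide its rows by $\sqrt d$. Let $e_i\in\mathbb R^d$ carry row $i$ on the first $d'$ coordinates, and let $f_i$ carry it on the next $d'$ coordinates. These $2d'$ vectors are orthogonal and have squared norm $d'/d>1/4$.

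Fix a smooth function $\omega$, supported in $(-\frac12,\frac12)$ and equal to $1$ near $0$. Suppose the points $t_j\in[\frac14,1]$ are $\Delta$-separated, with $\Delta\le\frac14$. By scaling and disjointness of the supports,
$$
x\mapsto\sum_jv_j\,\omega\big((x/a_0-t_j)/\Delta\big)\quad\text{belongs to }\tfrac12\Phi\quad\text{if }\max_j|v_j|\le c\Delta^\beta.\tag{B.1}
$$
This function equals $v_j$ near $a_0t_j$ and vanishes on $[-\bar a,a_0/8]$.

We specify each type $t$ by a point of $\mathcal C_d$, and take $\nu_t$ supported in the cube, very close to that point. Our activations are locally constant at all scores between these points. The interaction then depends only on the types, as required. Every token law below is a finite mixture of i.i.d. laws with continuous densities, so it belongs to $\mathcal P$.

**Proof of Lemma 4.1.** Place $\mathsf q$ at $e_0$ and $\mathsf o$ at $0$. Place $+$, $-$ and key $j$ at $tf_0$, with $t=\frac14$, $\frac12$ and $\frac34+\frac j{4K}$ respectively. The matrix
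$$
A=a_0(d/d')^2(e_0f_0^\top-f_0e_0^\top)
$$
has rank two and norm at most $4a_0$. The score of $(e_0,tf_0)$ is $a_0t$, and all other scores are nonpositive. Add two functions of the form (B.1): one with $\Delta=\frac14$ for the types $\pm$, and one with $\Delta=\frac1{4K}$ for the keys. ∎

**Proof of Lemma 4.2.** Put $p=\min\{1,n/(4M)\}$. Replace each $P$ by $pP+(1-p)\nu_{\mathsf o}^{\otimes N}\in\mathcal P$. Sequences of type $\mathsf o$ carry no information. By Markov's inequality, with probability at least $3/4$, at most $n$ of the $M$ sequences come from $P$. The two laws of the full sample are therefore within $3/4$ in TV.

For any estimator, put $\hat t=\iint\hat g\,d\nu_{\mathsf q}\,d\nu_+$. Its loss is at least $\frac p{32}(\hat t-\theta\gamma)^2$. Under a uniform sign $\theta$, the sign of $\hat t$ is wrong with probability at least $1/8$. The Bayes risk is thus at least $p\gamma^2/256$. ∎

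### B.2 Unknown distribution

**Proof of Lemma 4.3.**

**Step 1: The prior.** For $0\le l\le J$, let $\lambda_l=\sin^2(\pi l/(2J))$. Put $w_0=w_J=1$, and $w_l=2$ otherwise. For $l\ge1$, put
$$
\alpha_l=\lambda_l^{-1}-1\ge0,\qquad c_l=w_l/\lambda_l .
$$
Since $\lambda_l\ge(l/J)^2$,
$$
\sum_{l=1}^Jc_l\le4J^2,\qquad\sum_{l=1}^J\sqrt{\alpha_l}\le J(1+\log J).\tag{B.2}
$$
For $z=(z_1,\dots,z_J)\in(\mathbb R^K)^J$, define
$$
\pi_z(b)=\frac1{\Lambda(z)}\exp\Big(-\frac12\sum_{l=1}^J\alpha_l\langle b,z_l\rangle^2\Big),\qquad
u=\sum_{l\text{ odd}}\sqrt{c_l}\,z_l,\qquad v=\sum_{l\ge2\text{ even}}\sqrt{c_l}\,z_l,
$$
where $\Lambda(z)$ normalizes $\pi_z$ over topics. Give $z$ the density proportional to
$$
\Lambda(z)^n\exp\Big(-\frac12\sum_l\|z_l\|^2\Big).
$$
We impose the bounds on $u$ and $v$ in Step 5.

Let $B$ be the $n\times K$ matrix whose rows are the $n$ sampled topics, and let $\Gamma=BB^\top$. The factor $\Lambda(z)^n$ cancels in the joint density of $(z,B)$, which is proportional to
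$$
\exp\Big(-\frac12\sum_lz_l^\top(I+\alpha_lB^\top B)z_l\Big).
$$
Consequently, given $B$, the $z_l$ are independent with laws $\mathcal N(0,(I+\alpha_lB^\top B)^{-1})$. Moreover,
$$
\operatorname{Cov}(Bz_l\mid B)=\Gamma(I+\alpha_l\Gamma)^{-1},\qquad
\mathbb P(B)\propto\prod_l\det(I+\alpha_lB^\top B)^{-1/2}.\tag{B.3}
$$

**Step 2: The sampled topics are nearly orthogonal.** Fix all rows of $B$ except $b_m$, and put $Q_l=I+\alpha_l\sum_{m'\ne m}b_{m'}b_{m'}^\top\succeq I$. Then
$$
\det(I+\alpha_lB^\top B)=\det(Q_l)\,(1+\alpha_lb_m^\top Q_l^{-1}b_m).
$$
The function $b\mapsto(1+\alpha_lb^\top Q_l^{-1}b)^{1/2}$ is at least $1$ and is $\sqrt{\alpha_l}$-Lipschitz. Its logarithm is therefore also $\sqrt{\alpha_l}$-Lipschitz.

Changing one key of $b_m$ moves $b_m$ by $\sqrt{2/s}$. By (B.2) and $s=J^3$, this changes $\mathbb P(B)$ by a factor of at most
$$
\exp\Big(\sqrt{2/s}\sum_l\sqrt{\alpha_l}\Big)\le2
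$$
for large $N$. Thus, given all the other chosen keys, each chosen key takes any particular value with probability at most $1/(16n)$. By averaging, the same holds given any subset of the others.

Let $T_m=s\sum_{m'\ne m}\Gamma_{mm'}$ count the agreements between row $m$ and the other rows. Condition on row $m$ and reveal the other keys one at a time. This gives
$$
\mathbb Ee^{T_m}\le\Big(1+\frac{e-1}{16n}\Big)^{ns}\le e^{s/8},
$$
so $\mathbb P(T_m>s/4)\le e^{-s/8}$. Since $\Gamma$ has unit diagonal and nonnegative entries, Gershgorin's theorem yields
$$
\mathbb P(\|\Gamma-I\|_{\rm op}>1/4)\le ne^{-s/8}=o(1).\tag{B.4}
$$

**Step 3: The dependence on $\theta$.** In vector form, (4.3) reads
$$
G=\theta B(u+v)+\zeta,\qquad y=B(v-u)+\theta\zeta+\xi.
$$
Given $B$, the vector $(G,y)$ is centered Gaussian. Call its covariance $\Sigma_\theta$. The diagonal blocks do not depend on $\theta$. By (B.3), both off-diagonal blocks equal $\theta F(\Gamma)$, where
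$$
F(x)=1+\sum_{l=1}^J(-1)^lc_l\frac x{1+\alpha_lx}=\sum_{l=0}^J\frac{(-1)^lw_l}{1-\lambda_lt},\qquad t=1-\frac1x .
$$
The contribution of $(\zeta,\xi)$ shows that
$$
\Sigma_\theta\succeq\begin{pmatrix}I&\theta I\\\theta I&2I\end{pmatrix}\succeq\tfrac13I.
$$
Put $E=\Sigma_1-\Sigma_{-1}$. The sum of the two KL divergences between the conditional laws is
$$
\tfrac12\operatorname{tr}(\Sigma_{-1}^{-1}E\,\Sigma_1^{-1}E)\le\tfrac92\|E\|_F^2=36\|F(\Gamma)\|_F^2.\tag{B.5}
$$

**Step 4: Cancellation.** For $0\le j<J$, with the convention $0^0=1$,
$$
\sum_{l=0}^J(-1)^lw_l\lambda_l^j=\sum_{l=0}^{2J-1}(-1)^l\Big(\frac{1-\cos(\pi l/J)}2\Big)^j=0 .
$$
Indeed, on $\mathbb Z/2J\mathbb Z$ the factor $(-1)^l$ has frequency $J$, while the other factor has only the frequencies $-j,\dots,j$.

If $|x-1|\le1/4$, then $|t|\le1/3$. Expanding $F$ in powers of $t$ gives
$$
|F(x)|\le\sum_{j\ge J}2J\,3^{-j}=3J\,3^{-J}\le3J/N.
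$$
Outside the event in (B.4), the bound (B.5) is at most $324nJ^2/N^2=o(1)$. The law of $B$ does not depend on $\theta$. By Pinsker's inequality, the two laws of $(B,G,y)$ are within $o(1)$ in TV.

**Step 5: Truncation.** Given $B$, each coordinate of $u$ and $v$ is centered Gaussian with variance at most $4J^2$, by (B.2). Hence
$$
\mathbb P\big(\max\{\|u\|_\infty,\|v\|_\infty\}>4J^{3/2}\big)\le4Ke^{-2J}=o(1).
$$
Conditioning the prior on the complementary event changes both laws by $o(1)$. The result is a prior on configurations. ∎

**Proof of Lemma 4.4.** The kernel acts separately on each triple $(b,G,y)$, as follows.

1. Draw the number of queries, the number $k=n_++n_-$, and the counts of the keys of $b$. Their law is multinomial with probabilities $\frac12,\frac14,\frac1{4s},\dots,\frac1{4s}$, and involves no unknown parameter.
2. Let $S$ be the point of $\{-k,-k+2,\dots,k\}$ nearest to $\sqrt k\,G$. Arrange the types in uniformly random order and draw the tokens from the densities $\nu_t$.
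3. Give the non-query tokens independent $\mathcal N(0,\sigma^2)$ outputs. Draw the vector of query outputs from $\mathcal N(\lambda y\mathbf 1,\ \sigma^2I-\lambda^2\mathbf 1\mathbf 1^\top)$, where $\lambda=\gamma\sqrt N/(2(N-1))$.

The last covariance is positive semidefinite because $N\lambda^2\le\gamma^2\le\sigma^2$. After integrating out $\xi$, the query outputs have law $\mathcal N(R'\mathbf 1,\sigma^2I)$, where
$$
R'=\lambda(\theta G-2\langle b,u\rangle).
$$

Fix $b$ and put $\mu=\theta\langle b,u+v\rangle$, so that $|\mu|\le8J^3$. We pass from one observation of (4.4) to one simulated observation in three steps.

**Step 1: Replace the binomial count.** The event $k<N/8$ has probability at most $e^{-cN}$. Given $k\ge N/8$, put $\mu'=\mu\sqrt{4k/N}$, so that $|\mu'|\le16J^3$. Under (4.4), $S$ is a sum of $k$ independent signs with probabilities proportional to $e^{\pm\mu'/\sqrt k}$.

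Let $\varphi$ be the standard normal density. For a lattice point $x=t\sqrt k$ with $|t|\le17J^3$, Stirling's formula gives
$$
\mathbb P(S=x\mid k)=\binom k{(k+x)/2}\frac{2^{-k}e^{\mu't}}{\cosh^k(\mu'/\sqrt k)}
=\frac2{\sqrt k}\,\varphi(t-\mu')\,e^{O(J^{12}/N)}.
$$
The last expression is also valid for $\int_{t-1/\sqrt k}^{t+1/\sqrt k}\varphi(x'-\mu')\,dx'$, because the linear term of the integrand cancels by symmetry. These intervals carry all but $O(1/N)$ of the Gaussian mass. Replacing $S$ by the rounding of $\sqrt k\,G'$, where $G'\sim\mathcal N(\mu',1)$, therefore costs $O(J^{12}/N)$ in TV.

**Step 2: Replace $G'$ by $G\sim\mathcal N(\mu,1)$.** The cost in KL is
$$
\tfrac12\mu^2\,\mathbb E\big(\sqrt{4k/N}-1\big)^2=O(J^6/N).
$$

**Step 3: Replace the mean $R$ by $R'$.** By (4.1) and the choice of $\psi$ in (4.4),
$$
(N-1)(R-R')=\theta\gamma\Big(S-\frac{\sqrt N}2G\Big)+\sum_{j\in b}\Big(n_j-\frac N{4s}\Big)\psi_j .
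$$
We have $|S-\sqrt k\,G|\le1+(\sqrt k|G|-k)_+\le1+G^2/4$ and $\mathbb E(\sqrt k-\sqrt N/2)^2\le1$. Since $G$ is independent of $k$, the first term has second moment $O(J^{12})$. The second term is centered, with variance at most $N\|\psi\|_\infty^2=O(J^6)$. The cost in KL is therefore at most
$$
\frac N{2\sigma^2}\,\mathbb E(R-R')^2=O(J^{12}/N).
$$

By the chain rule and Pinsker's inequality, the total error for $n$ observations is
$$
O\Big(nJ^{12}/N+\sqrt{nJ^{12}/N}\Big)
$$
in TV. This tends to zero because $n\le N^{1/(2\beta)}$ and $\beta>1/2$. ∎

**Proof of Theorem 4.5.** For large $N$, every law in (4.4) gives the pair of types $(\mathsf q,+)$ probability at least $1/32$. Under the prior of Lemma 4.3, Lemma 4.4 shows that the two laws of $n$ observations are within $1/2$ in TV. By (4.2),
$$
n\ge cN^{1/(2\beta)}(\log N)^{-3-3/\beta}.
$$
Lemma 4.2 now gives the result. For bounded $N$, the claim follows from Theorem 4.6. ∎

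### B.3 Known distribution

**Proof of Theorem 4.6.**

**Step 1: The term $M^a/M$.** Suppose there are $q_1$ query types and $q_2$ disjoint pairs of key types, and put $Q=q_1q_2$. Suppose that, for each $\varepsilon\in\{\pm1\}^{q_1\times q_2}$, some member of $\mathcal G$ takes the values $\delta\varepsilon_{ij}$ and $-\delta\varepsilon_{ij}$ on query $i$ and the two keys of pair $j$, and vanishes on all other pairs of types.

Draw the tokens i.i.d., with half of the mass spread uniformly over the queries and half over the keys. If $h$ is the change caused by flipping one sign, then $\|h\|^2_{L^2_\rho}=\delta^2/Q$ and $\mathbb E[h(X_1,X_2)\mid X_1]=0$. Hence
$$
\mathbb E\|R_h[X]\|^2=\frac N{N-1}\frac{\delta^2}Q,
$$
and neighboring hypotheses have KL divergence at most $M\delta^2/(\sigma^2Q)$.

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that, if these divergences are at most $1/2$, every estimator of $\varepsilon$ makes at least $Q/4$ expected errors under some hypothesis. Decode each sign from $\hat g$ by minimum distance. Each error then costs at least $\delta^2/(4Q)$ in loss. Therefore, for a small constant $c'$,
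$$
\mathcal R_{\rm kn}\ge cQ/M\quad\text{if such a family exists with }\delta^2=c'Q/M.\tag{B.6}
$$
Lemma 4.1, with $\theta=0$ and $K=2Q$, supplies such a family for $q_1=1$ and $Q=\lceil M^a\rceil$.

**Step 2: The term $D\log M/M$.** Assume $D\le M^a$. We may assume $d\ge4$, since Step 1 suffices otherwise. We use the activation as a lookup table, in the spirit of bit extraction (Bartlett et al., 1998).

Let $\ell=\lceil\frac a4\log_2M\rceil$. List all words in $\{\pm1\}^\ell$, each followed by its negative. This gives a table of $T=2\ell2^\ell$ signs. Put $\Delta=1/(4T\sqrt D)$. Using (B.1), let $\phi(a_0(\frac14+t\Delta))$ be $\delta$ times the $t$-th sign, for $1\le t\le T$.

Take the queries $(e_0+e_i)/2$, for $1\le i<\min\{r,d'\}$. Take the keys $(\frac14+j\Delta)f_0+\frac14f_k$, for $1\le k<d'$ and $0\le j<2\ell$. For integers $m_{ik}\in[1,T]$, put
$$
A=a_0(d/d')^2\Big(2e_0f_0^\top+8\Delta\sum_{i,k}m_{ik}e_if_k^\top\Big).
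$$
Then $2\le\operatorname{rank}A\le r$ and $\|A\|_{\rm op}\le8a_0=\bar a$. The score of query $i$ and key $(k,j)$ is $a_0(\frac14+(m_{ik}+j)\Delta)$. All other scores vanish.

Each $m_{ik}$ can point to the start of any listed word. Pairing key $(k,j)$ with key $(k,j+\ell)$, we obtain a family as in Step 1, with $cD\ell\le Q\le D\ell$.

By (B.1), the choice $\delta^2=c'Q/M$ is admissible provided $D^{1+\beta}\ell T^{2\beta}\le CM$. This holds because $D^{1+\beta}\le M^{1-\beta a}$ and $\ell T^{2\beta}\le CM^{\beta a}$. Now apply (B.6).

**Step 3: The term $N^a/M$.** By Step 1, we may assume that $N$ is large. Use the topics of Section 4 with $s=2$ and $n=\lfloor c_2N^a\rfloor$, for a small constant $c_2$. Let $P$ draw a uniform topic $b$ and then i.i.d. tokens from $Z_{b,0}$. This law is the same for both signs.

Put $\psi=\gamma K^{-\beta}z$, where the $z_j$ are i.i.d. with density $\cos^2(\pi x/2)$ on $[-1,1]$. The square root of this density has a weak derivative of $L^2$ norm $\pi/2$. Subadditivity of squared Hellinger distance gives
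$$
\operatorname{TV}(z,z+w)\le\tfrac\pi2\|w\|\qquad(w\in\mathbb R^K).\tag{B.7}
$$

Let $\mathsf N$ be the $n\times K$ matrix of key counts, and let $S\in\mathbb R^n$ collect the count differences. By (4.1), given the inputs, the outputs depend on $(\theta,z)$ only through $\theta S+K^{-\beta}\mathsf Nz$. If $\mathsf Nw=2K^\beta S$, then replacing $(1,z)$ by $(-1,z+w)$ leaves this vector unchanged. It remains to find a short such $w$.

View the topics as $n$ independent edges of a bipartite multigraph with $32n$ vertices on each side. Let $\Omega$ be the event that this multigraph is a forest and that all $2n$ counts of chosen keys lie in $[N/12,N/6]$. The expected number of cycles, including double edges, is at most $\sum_{j\ge1}32^{-2j}$. Each count is binomial with mean $N/8$. Thus $\mathbb P(\Omega^c)\le1/4$ for large $N$.

On $\Omega$, construct a vector $w^{(m)}$ for each edge $m$. Let $k$ be its left endpoint, delete the edge, and set $w^{(m)}_k=1/\mathsf N_{mk}$. Extend $w^{(m)}$ along the remaining tree containing $k$, so that $(\mathsf Nw^{(m)})_{m'}=0$ for every edge $m'$ of that tree. Set it to zero elsewhere. Then $\mathsf Nw^{(m)}$ is the $m$-th unit vector.

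The entries of $w^{(m)}$ at distance $j$ from $k$ have absolute value at most $12\cdot2^j/N$. The expected number of paths of length $j$ from $k$ that avoid edge $m$ is at most $32^{-j}$. Hence
$$
\mathbb E\|w^{(m)}\|^2\mathbf 1_\Omega\le C/N^2.
$$

Take $w=2K^\beta\sum_mS_mw^{(m)}$. Given the topics and $\mathsf N$, the $S_m$ are independent and centered, with variance at most $N$. Therefore
$$
\mathbb E\|w\|^2\mathbf 1_\Omega\le CK^{2\beta}n/N\le Cc_2^{2\beta+1}.
$$
For small $c_2$, (B.7) shows that the two laws of $n$ observations are within $1/2$ in TV. Lemma 4.2 gives $\mathcal R_{\rm kn}\ge c\min\{1,N^a/M\}$. Together with Step 1, this proves the first bound of the theorem, and Step 2 proves the second. ∎
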